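\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\slope}{|\nabla f|}
\newcommand{\lslope}{\overline{|\nabla f|}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\parl}{par}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
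\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Transferability of Error Bounds and the Kurdyka--\L ojasiewicz Property without Nondegeneracy or Partial Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Lee and Xie showed that a generalized error bound (GEB) holds in the ambient space exactly when it holds on the active manifold, assuming $\C^1$ partial smoothness, nondegeneracy and separation of critical values. We prove a transfer theorem that needs none of these assumptions. Let a closed function be $\C^1$ on each of countably many manifolds whose union is identifiable, for instance because it is the whole domain. Each manifold has a canonical relatively open subset, its active part, and the ambient GEB is equivalent to the GEB on these parts, with the same gauge and the same constant. In the nondegenerate case this reduces to the known theorem. For a semialgebraic or definable function, a single smooth manifold determines the GEB at any given critical point, even if that point has no identifiable manifold. The proof combines Ekeland's principle with Baire's theorem, and it extends to complete metric spaces and to the Kurdyka--\L ojasiewicz property. We also characterize the manifolds, and for prox-regular functions the locally closed sets, to which error bounds transfer stably with no part removed. Applications include $\ell_1$ and nuclear-norm regularization without strict complementarity.
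\end{abstract}

\noindent\textbf{Keywords:} error bounds, identifiability, degeneracy, Kurdyka--\L ojasiewicz property, slope

\smallskip
\noindent\textbf{MSC Classification:} 49J52, 49J53, 90C30, 14P10

\section{Introduction}\label{sec:intro}

A standard way to study a nonsmooth function near a critical point is to restrict it to a manifold along which it is smooth. In sparse and low-rank models, this means fixing a support or a rank. The theories of \emph{partial smoothness} \cite{Lewis} and \emph{identifiability} \cite{Wright,DL} explain when such a restriction retains the local structure of the problem. To be useful for convergence rates, it must also retain error bounds and the Kurdyka--\L ojasiewicz (KL) property, from which such rates are usually derived \cite{LuoTseng,ABS,LiPong}.

Wu, Lee and Xie \cite{WLX} recently studied this issue for the generalized error bound (GEB)
\[
\phi(\dist(x,S))\le\theta\dist(0,\hat\partial f(x)),
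\]
where $\phi$ is a gauge function and $S$ is a set of critical points containing the reference point $\bar x$. They assume that $f$ is $\C^1$-partly smooth at $\bar x$ relative to a manifold $\M$, that $f$ is constant on $S$ near $\bar x$, and that
\begin{equation}\label{eq:nd}
0\in\ri\hat\partial f(\bar x).
\end{equation}
Their main result \cite[Thms.~4.10, 4.11]{WLX} is that the GEB is then equivalent to its Riemannian counterpart on $\M$, with the same gauge. It extends a result of Wu and Xie \cite{WX} for $\ell_1$-regularization.

For a semialgebraic function, partial smoothness and the nondegeneracy condition \eqref{eq:nd} hold after a generic linear perturbation \cite{DILgeneric}. An error bound, however, concerns the problem as given, and degenerate problems are often those in which it is in doubt \cite{ZhouSo}. Moreover, Wang, Ma and Fattahi \cite{WMF} showed that, with high probability, several overparameterized recovery problems have solutions with no $\C^2$ identifiable manifold at all. We therefore ask:

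\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\itshape
Is the ambient error bound still equivalent to an error bound on smooth manifolds when nondegeneracy and partial smoothness fail? Exactly when does a prescribed manifold or set carry it?}}
\end{center}

One cannot simply delete \eqref{eq:nd} and keep the same manifold. Let
\begin{equation}\label{eq:example}
f(u,v)=|v|-v+\tfrac12(v-u^2)^2+a(u),
\end{equation}
with $a(u)=u^{10}$ or $a(u)=-u^4/2$. The origin is the only critical point, and $f$ is partly smooth there relative to $\M_0=\{v=0\}$, but $\partial f(0)=\{0\}\times[-2,0]$. For the first choice of $a$, the gauge $t^3$ is valid on $\M_0$, whereas the best ambient power is $t^9$. For the second, $t^3$ is valid in the plane and no gauge is valid on $\M_0$. Both directions of the transfer thus fail (Section~\ref{sec:example}). The first failure shows that neighboring manifolds must be taken into account. The second shows that some points of a manifold must be left out.

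Earlier results either require a restriction that behaves as in the nondegenerate case, or give only one implication. Li and Pong \cite[Thm.~3.7]{LiPong} lifted the KL exponent from an active manifold under \eqref{eq:nd}. Lewis and Tian \cite{LT} lifted the KL property from any identifiable set in a complete metric space, but the converse fails in that generality \cite[App.~A]{WLX}. Using \cite[Thm.~4.5]{LT}, it is observed in \cite[Rem.~5.3]{WLX} that the converse, for both KL and GEB, holds for locally closed, normally embedded sets on which the restricted function is continuous and the restricted slope is continuous at $\bar x$. For stratified functions, the projection formula of \cite{BDLS} shows that estimates on all strata imply an ambient estimate. Chen, Pan and Qi \cite[Lemma~3.2]{CPQ} recently used this implication to bound KL exponents. The second choice in \eqref{eq:example} shows that estimates on all strata are not necessary for an ambient error bound.

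We obtain an exact equivalence by attaching to every set $\M$ its \emph{active part} $\A(\M)$. It consists of the points at which the modulus of identifiability of $\M$ exceeds the slope of $f$. Our contributions are the following.
\begin{itemize}
\item For any countable family of $\C^1$ manifolds on which $f$ is $\C^1$ and whose union is identifiable, the ambient GEB is equivalent to the GEB on the active parts, with the same gauge and constant (Theorem~\ref{thm:main}). Equivalently, one tests the Riemannian gradient only where it is a relative interior subgradient. The function need only be closed, the set $S$ is arbitrary, and the manifolds need not fit together in any way. The theorem of \cite{WLX} is a special case (Corollary~\ref{cor:one}).

\item For every closed definable function and every critical point, one adjacent smooth manifold determines the GEB for all gauges at once (Theorem~\ref{thm:definable}).

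\item We give a necessary and sufficient condition for error bounds to transfer to a whole set, stably under $\C^1$ perturbations, when the set is a manifold or $f$ is prox-regular (Theorem~\ref{thm:char}). For a manifold, the condition is identifiability. For nuclear-norm regularization, a variety of matrices of bounded rank satisfies it at every critical point (Proposition~\ref{prop:nuclear}).

\item The transfer to active parts holds in complete metric spaces (Theorem~\ref{thm:metric}) and for the KL property (Theorem~\ref{thm:kl}). In particular, the equivalence in \cite[Thm.~5.12]{LT} becomes true for every identifiable set once the set is replaced by its active part.
\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:active} studies active parts. Sections~\ref{sec:eb} and~\ref{sec:kl} treat error bounds and the KL property. Examples and applications follow in Section~\ref{sec:app}, and Section~\ref{sec:conclusion} concludes. The necessity part of Theorem~\ref{thm:char} is proved in the appendix.

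\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $(\X,d)$ is a complete metric space and $f:\X\to\R\cup\{+\infty\}$ is proper and closed. Whenever manifolds or subdifferentials appear, $\X$ is the Euclidean space $\R^n$. We write $B_\epsilon(x)$ for an open ball, $\ri C$ and $\parl C$ for the relative interior and parallel subspace of a convex set, and $P_L$ for the orthogonal projection onto a subspace $L$. We set $\inf\emptyset=+\infty$.

The \emph{$f$-topology} on $\dom f$ is induced by the metric $d(x,y)+|f(x)-f(y)|$. Convergence and closure in it are denoted by $\to_f$ and $\cl_f$. Since $f$ is closed, the $f$-open sets
\[
W_\epsilon(x):=B_\epsilon(x)\cap[f<f(x)+\epsilon]
\]
form a base of $f$-neighborhoods of $x$.

\subsection{Slope and Variational Analysis}

The \emph{slope} and the \emph{limiting slope} at $x\in\dom f$ are
\[
\slope(x):=\limsup_{z\to x,\ z\ne x}\frac{\max\{f(x)-f(z),0\}}{d(x,z)},
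\qquad
\lslope(x):=\sup_{\epsilon>0}\ \inf_{z\in W_\epsilon(x)}\slope(z).
\]
The slope is $0$ at an isolated point and $+\infty$ outside $\dom f$. For $\M\subseteq\X$, let $f_\M$ equal $f$ on $\M$ and $+\infty$ elsewhere. On $\M$, the quantity $|\nabla f_\M|$ is the slope of $f|_\M$ in the metric space $(\M,d)$, and $|\nabla f_\M|\le\slope$ there.

We use Ekeland's principle \cite{Ekeland} in the following form. If $g$ is closed and bounded below on a complete metric space, $z\in\dom g$ and $s>0$, then there is a point $y$ that minimizes $g+s\,d(\cdot,y)$ and satisfies $g(y)+s\,d(y,z)\le g(z)$.

In $\R^n$, the Fr\'echet and limiting subdifferentials \cite{RW} are denoted by $\hat\partial f$ and $\partial f$, and $\crit f:=\{x:0\in\partial f(x)\}$. By \cite[Prop.~4.6]{DILcurves} and the definition of $\hat\partial f$,
\begin{equation}\label{eq:slopes}
\dist(0,\partial f(x))=\lslope(x)\le\slope(x)\le\dist(0,\hat\partial f(x)).
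\end{equation}
The function $f$ is \emph{prox-regular} at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $\epsilon>0$ and $\rho\ge0$ such that
\begin{equation}\label{eq:prox}
f(z)\ge f(x)+\langle v,z-x\rangle-\tfrac\rho2\|z-x\|^2
\end{equation}
for all $z\in B_\epsilon(\bar x)$, $x\in W_\epsilon(\bar x)$ and $v\in\partial f(x)\cap B_\epsilon(\bar v)$.

\subsection{Manifolds}

Manifolds are embedded in $\R^n$. They are therefore locally closed, and in particular they are $F_\sigma$ sets, that is, countable unions of closed sets. Let $\M$ be a $\C^p$ manifold, $p\ge1$, with tangent and normal spaces $T_x\M$ and $N_x\M$. These spaces vary continuously with $x$. Taylor expansion of a local defining map shows that, as $x,y\in\M$ tend to a common point of $\M$,
\begin{equation}\label{eq:flat}
\|P_{N_x\M}(y-x)\|=o(\|y-x\|),\qquad\text{and}\qquad \|P_{N_x\M}(y-x)\|=O(\|y-x\|^2)\ \text{ if }p\ge2 .
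\end{equation}

Suppose that $f|_\M$ is finite and $\C^p$. Its Riemannian gradient is $\nabla_\M f(x)=P_{T_x\M}\nabla\tilde f(x)$, where $\tilde f$ is any local $\C^p$ extension. By subtracting from $\tilde f$ a linear combination of the components of a defining map, we can arrange that $\nabla\tilde f(x)=\nabla_\M f(x)$ at a given point $x$. We also need two standard facts, proved for example in \cite[Prop.~2.2, Lemma~2.5]{WLX}: for $x\in\M$,
\begin{equation}\label{eq:manifold}
\hat\partial f(x)\subseteq\nabla_\M f(x)+N_x\M,\qquad |\nabla f_\M|(x)=\|\nabla_\M f(x)\|.
\end{equation}
In this situation, $f$ is \emph{$\C^p$-partly smooth} at $x$ for $v\in\partial f(x)$ relative to $\M$ if three further conditions hold \cite[Def.~3.1]{WLX}. First, $f$ is prox-regular at $x$ for $v$. Second, $\parl\hat\partial f(x)=N_x\M$. Third, for every $v'\in\partial f(x)$ near $v$ and every sequence $x_k\to x$ in $\M$, there are $v_k\in\partial f(x_k)$ with $v_k\to v'$.

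\section{Identifiability, Active Parts and Linear Growth}\label{sec:active}

The modulus of identifiability \cite{LT} is normally considered at a critical point. We evaluate it everywhere and compare it with the slope.

\begin{definition}[Identifiability; active part]\label{def:active}
For $\M\subseteq\X$ and $x\in\dom f$, let
\[
\eta_\M(x):=\sup_{\epsilon>0}\ \inf\bigl\{\lslope(z):z\in W_\epsilon(x)\setminus\M\bigr\}.
\]
The set $\M$ is \emph{identifiable} at $\bar x$ if $\eta_\M(\bar x)>0$. Its \emph{active part} is
\[
\A(\M):=\{x\in\dom f:\slope(x)<\eta_\M(x)\}.
\]
\end{definition}

By \eqref{eq:slopes}, this notion of identifiability agrees with \cite[Def.~3.3]{WLX}. If $x\notin\M$, then $\eta_\M(x)\le\lslope(x)\le\slope(x)$, so $\A(\M)\subseteq\M$. The active part depends only on $f$ and $\M$, and involves no reference point.

Our first lemma adapts the Ekeland argument of Lewis and Tian \cite[Thm.~4.2]{LT} to a point whose slope may be positive.

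\begin{lemma}[Linear growth]\label{lem:growth}
Suppose that $\slope(x)<s<\infty$. There is a map $R$ from a neighborhood of $x$ into $\dom f$ such that
\[
\slope(R(z))\le s,\qquad f(z)\ge f(R(z))+s\,d(z,R(z)),
\]
and $R(z)\to_f x$ as $z\to x$.
\end{lemma}

\begin{proof}
Choose $a\in(\slope(x),s)$ and $r>0$ such that $f\ge f(x)-a\,d(x,\cdot)$ on the closed ball $C$ with center $x$ and radius $r$. Let $d(x,z)<(s-a)r/(2s)$. If $f(z)\ge f(x)+s\,d(x,z)$, put $R(z)=x$. Otherwise, let $R(z)=y$ be the point given by Ekeland's principle for $f$ on $C$. Then
\[
f(x)+(s-a)\,d(x,y)-s\,d(x,z)\le f(y)+s\,d(y,z)\le f(z)<f(x)+s\,d(x,z).
\]
Hence $d(x,y)\le 2s\,d(x,z)/(s-a)<r$. Thus $y$ lies in the interior of $C$, and its minimality gives $\slope(y)\le s$. The bound on $d(x,y)$, the inequality $f(y)\le f(x)+s\,d(x,z)$ and the closedness of $f$ show that $R(z)\to_f x$ as $z\to x$.
\end{proof}

Next we push a descent sequence forward by $R$, as is done with related maps in the proofs of \cite[Thm.~5.12]{LT} and \cite[Thm.~4.11]{WLX}. Here the growth rate exceeds the slope, so no constant is lost.

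\begin{lemma}[Equality of slopes]\label{lem:equal}
Suppose that $\slope(x)<\eta$ and that $N\supseteq W\cap[\slope<\eta]$ for some $f$-neighborhood $W$ of $x$. Then $|\nabla f_N|(x)=\slope(x)$. In particular, for every set $\M$,
\begin{equation}\label{eq:equal}
|\nabla f_{\A(\M)}|=|\nabla f_\M|=\slope\qquad\text{on }\A(\M).
\end{equation}
\end{lemma}

\begin{proof}
Only the inequality $|\nabla f_N|(x)\ge\slope(x)$ needs proof, and we may assume $\slope(x)>0$. Take $0<b<\slope(x)<s<\eta$ and points $z_k\to x$, $z_k\ne x$, with $f(x)-f(z_k)\ge b\,d(x,z_k)$. By Lemma~\ref{lem:growth}, the points $y_k=R(z_k)$ tend to $x$, lie in $N$ for large $k$, and satisfy
\[
f(x)-f(y_k)\ge b\,d(x,z_k)+s\,d(z_k,y_k)\ge b\,d(x,y_k).
\]
The middle term is positive, so $y_k\neq x$. Therefore $|\nabla f_N|(x)\ge b$, and we let $b\uparrow\slope(x)$.

Now let $x\in\A(\M)$ and $\slope(x)<\eta<\eta_\M(x)$. There is an $f$-open set $W\ni x$ with $\lslope\ge\eta$ on $W\setminus\M$. Then $\eta_\M\ge\eta$ on $W$, so $W\cap[\slope<\eta]\subseteq\A(\M)\subseteq\M$. The first assertion gives \eqref{eq:equal}.
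\end{proof}

On the active part of a manifold, sharpness and nondegeneracy hold automatically, with the Riemannian gradient in place of the zero subgradient. The growth estimate below is a counterpart of \cite[Thm.~3.6]{WLX} and \cite[Thm.~4.5]{LT} at points that need not be critical. Part~(c) is a version of the link between $\C^2$ identifiable manifolds and partial smoothness found in \cite{DL}.

\begin{proposition}[Active part of a manifold]\label{prop:structure}
Let $\M$ be a $\C^p$ manifold on which $f$ is $\C^p$, $p\ge1$. Let $x\in\A(\M)$ and $v=\nabla_\M f(x)$, and let $\tilde f$ be a local $\C^p$ extension of $f|_\M$ with $\nabla\tilde f(x)=v$. Then there is $\kappa>0$ such that
\begin{equation}\label{eq:growth}
f(z)\ge\tilde f(z)+\kappa\dist(z,\M)\qquad\text{for all $z$ near $x$}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\A(\M)$ is open in $\M$, and hence is a $\C^p$ manifold;
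\item[(b)] $\parl\hat\partial f(x)=N_x\M$ and $v\in\ri\hat\partial f(x)$;
\item[(c)] if $p\ge2$, then $f$ is $\C^p$-partly smooth at $x$ for $v$ relative to $\M$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:manifold} and \eqref{eq:equal}, $\|v\|=\slope(x)$. Choose $\|v\|<a<s<\eta<\eta_\M(x)$. Then choose $\epsilon>0$ such that $\|\nabla\tilde f\|\le a$ on $B_\epsilon(x)$, $\tilde f=f$ on $\M\cap B_\epsilon(x)$, and $\lslope\ge\eta$ on $W\setminus\M$, where $W=W_\epsilon(x)$. For $z$ near $x$, the point $y=R(z)$ of Lemma~\ref{lem:growth} lies in $W$ and has slope at most $s$. Thus $y\in\M$, and
\[
f(z)\ge\tilde f(y)+s\|z-y\|\ge\tilde f(z)+(s-a)\|z-y\|.
\]
This proves \eqref{eq:growth} with $\kappa=s-a$.

Let $x'\in\M$ and $z$ be near $x$, and let $\pi$ be a nearest point of $\M$ to $z$. Then $\|\pi-x'\|\le2\|z-x'\|$. For $w\in N_{x'}\M$ with $\|w\|\le\kappa$, we have
\[
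\kappa\dist(z,\M)\ge\langle w,z-\pi\rangle\ge\langle w,z-x'\rangle-\kappa\|P_{N_{x'}\M}(\pi-x')\|.
\]
Together with \eqref{eq:flat} and \eqref{eq:growth}, this yields
\begin{equation}\label{eq:support}
f(z)\ge f(x')+\langle\nabla\tilde f(x')+w,z-x'\rangle-o(\|z-x'\|).
\end{equation}
If $p\ge2$, the error is $O(\|z-x'\|^2)$, uniformly in $x'$ and $w$. By \eqref{eq:support} and \eqref{eq:manifold},
\begin{equation}\label{eq:sandwich}
\nabla\tilde f(x')+\bigl(N_{x'}\M\cap B_\kappa(0)\bigr)\subseteq\hat\partial f(x')\subseteq\nabla\tilde f(x')+N_{x'}\M .
\end{equation}
Taking $x'=x$ gives (b). Since $f|_\M$ is continuous, every $x'\in\M$ near $x$ belongs to $W$. For these points, \eqref{eq:sandwich} gives $\slope(x')\le a<\eta\le\eta_\M(x')$, which proves (a).

For (c), let $x'\in W$ and $v'\in\partial f(x')$ with $\|v'\|<\eta$. Then $x'\in\M$. There are $x_k\to_f x'$ and $v_k\in\hat\partial f(x_k)$ with $v_k\to v'$, and likewise $x_k\in\M$ for large $k$. Passing to the limit in \eqref{eq:manifold} shows that $w:=v'-\nabla\tilde f(x')\in N_{x'}\M$. If $(x',v')$ is close to $(x,v)$, then $\|w\|<\kappa$, so \eqref{eq:support} gives prox-regularity. Finally, suppose that $x'=x$, that $v'$ is close to $v$, and that $y_k\to x$ in $\M$. By \eqref{eq:sandwich}, the vectors $\nabla\tilde f(y_k)+P_{N_{y_k}\M}w$ belong to $\hat\partial f(y_k)$ for large $k$, and they tend to $v'$.
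\end{proof}

An individual active part may be empty. The main point of this section is that the active parts of a countable cover still recover the limiting slope exactly. Call a family $\{\M_i\}$ \emph{admissible} if it consists of one arbitrary set, or of at most countably many $F_\sigma$ sets.

\begin{theorem}[Density of active parts]\label{thm:density}
Let $U$ be $f$-open, let $\eta\in(0,\infty]$, and let $\{\M_i\}$ be an admissible family with
\begin{equation}\label{eq:cover}
U\cap[\lslope<\eta]\subseteq\textstyle\bigcup_i\M_i .
\end{equation}
For every $x\in U$ with $\lslope(x)<\eta$, there are points $y_k\in\bigcup_i\A(\M_i)$ such that $y_k\to_f x$ and $\slope(y_k)\to\lslope(x)$.
\end{theorem}

\begin{proof}
Fix $s\in(\lslope(x),\eta)$ and an $f$-open set $U'$ with $x\in U'\subseteq U$. The set
\[
G:=U'\cap[\slope<s]
\]
is nonempty. It suffices to show that $G$ meets some $\A(\M_i)$. Indeed, we can then let $s\downarrow\lslope(x)$ and shrink $U'$ to $x$. The resulting points satisfy $\limsup_k\slope(y_k)\le\lslope(x)$, and $\liminf_k\slope(y_k)\ge\lslope(x)$ by definition.

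If the family consists of one set $\M$, then $\eta_\M\ge\eta$ on $U$, so $G\subseteq\A(\M)$. Otherwise, write $\M_i=\bigcup_jF_{ij}$ as a countable union of closed sets. The graph of $f$ equals $\epi f\setminus\bigcup_{k\ge1}\epi(f+1/k)$, so it is a $G_\delta$ subset of $\X\times\R$. A $G_\delta$ subset of a complete metric space is completely metrizable, and hence is a Baire space \cite[Thms.~3.11, 8.4]{Kechris}. Thus $\dom f$ is completely metrizable in the $f$-topology, and its nonempty locally closed subset
\[
K:=U'\cap\cl_fG
\]
is a Baire space in that topology.

We have $\lslope\le s<\eta$ on $K$. By \eqref{eq:cover}, the relatively $f$-closed sets $F_{ij}\cap K$ cover $K$, so one of them has nonempty interior in $K$. Hence there are an index $i$ and an $f$-open set $V\subseteq U'$ with
\[
\emptyset\ne V\cap K\subseteq\M_i .
\]
Since $G$ is $f$-dense in $K$, we can pick $y\in V\cap G$. Every $z\in V\setminus\M_i$ lies outside $K$, and therefore in the $f$-open set $U'\setminus\cl_fG$. The slope is at least $s$ throughout that set, so $\lslope(z)\ge s$. Consequently $\eta_{\M_i}(y)\ge s>\slope(y)$, that is, $y\in\A(\M_i)$.
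\end{proof}

Two precedents for tame functions should be mentioned. A passage to a suitable neighboring stratum is used in \cite[Thm.~5.16]{DILclarke} to compute the local dimension of semialgebraic subdifferential graphs. Also, along subgradient trajectories of tame Lipschitz functions, the speed agrees almost everywhere with the norm of the gradient on the current stratum; see \cite{DILcurves,DDKL}. Theorem~\ref{thm:density} requires neither tameness nor the existence of trajectories.

\begin{corollary}[Transfer principle]\label{cor:transfer}
In the setting of Theorem~\ref{thm:density}, let $\omega:U\to[0,\eta]$ be lower semicontinuous in the $f$-topology. Then
\[
\omega\le\slope\ \text{ on }U
\quad\Longleftrightarrow\quad
\omega\le|\nabla f_{\A(\M_i)}|\ \text{ on }U\cap\A(\M_i)\text{ for every }i .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:equal}, the right-hand condition says that $\omega\le\slope$ on $U\cap\bigcup_i\A(\M_i)$, so it follows from the left-hand one. Conversely, assume it and let $x\in U$. If $\lslope(x)\ge\eta$, then $\omega(x)\le\eta\le\slope(x)$. Otherwise, Theorem~\ref{thm:density} gives
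\[
\omega(x)\le\liminf_k\omega(y_k)\le\lim_k\slope(y_k)=\lslope(x)\le\slope(x).\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Neither requirement in the definition of admissibility can be omitted. For $f(x)=x^2$, the singletons cover $\R$, as do $\mathbb Q$ and $\R\setminus\mathbb Q$, and all these sets have empty active parts.

Nor can a nonempty relatively open piece $O$ of the active part of a manifold $\M$, on which $f$ is $\C^1$, be ignored. Take $x\in O$ and $\slope(x)<s<\eta_\M(x)$. For small $\epsilon$, the slope is at least $s$ on $W_\epsilon(x)\setminus O$. The function $\omega$ equal to $s$ on $W_\epsilon(x)$ and to $0$ elsewhere then satisfies $\omega\le\slope$ outside $O$, but not at $x$.
\end{remark}

\section{Transferability of Error Bounds}\label{sec:eb}

As in \cite{WLX}, a \emph{gauge} is a continuous, strictly increasing, unbounded function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

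\begin{definition}[Generalized error bound]\label{def:geb}
Let $S\subseteq\X$, $\bar x\in S\cap\dom f$ and $\theta>0$, and let $\phi$ be a gauge. The \emph{$(\phi,\theta)$-GEB} around $\bar x$ relative to $S$ holds \emph{on} a set $\M$ if there is $\epsilon>0$ such that
\[
\phi(\dist(x,S))\le\theta\,|\nabla f_\M|(x)\qquad\text{for all }x\in\M\cap W_\epsilon(\bar x).
\]
It holds on a family of sets if it holds on each member with a common $\epsilon$. The \emph{ambient} GEB is the case $\M=\X$.
\end{definition}

We do not require $\bar x\in\M$. In $\R^n$, all the residuals in \eqref{eq:slopes} define the same ambient GEB. Indeed, a continuous lower bound for $\dist(0,\hat\partial f(\cdot))$ on an $f$-open set is also one for $\dist(0,\partial f(\cdot))$, by the definition of $\partial f$. On a manifold where $f$ is $\C^1$, the residual is $\|\nabla_\M f\|$. The manifold GEB of \cite{WLX} uses $\dist(x,S\cap\M)$; Corollary~\ref{cor:one} shows that this makes no difference in their setting.

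\subsection{Main Result: \emph{Geometric} Perspective}

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R\cup\{+\infty\}$ be closed and let $\bar x\in\dom f$. Let $\{\M_i\}$ be a finite or countable family of $\C^1$ manifolds on each of which $f$ is $\C^1$, and suppose that $\bigcup_i\M_i$ is identifiable at $\bar x$. For any set $S\ni\bar x$, any gauge $\phi$ and any $\theta>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The ambient $(\phi,\theta)$-GEB holds around $\bar x$ relative to $S$.
\item[(b)] There is $\epsilon>0$ such that
\begin{equation}\label{eq:riem}
\phi(\dist(x,S))\le\theta\,\|\nabla_{\M_i}f(x)\|
\end{equation}
for all $i$ and all $x\in\M_i\cap W_\epsilon(\bar x)$ with $\nabla_{\M_i}f(x)\in\hat\partial f(x)$.
\item[(c)] There is $\epsilon>0$ such that \eqref{eq:riem} holds for all $i$ and all $x\in\M_i\cap W_\epsilon(\bar x)$ with
\[
\nabla_{\M_i}f(x)\in\ri\hat\partial f(x)\qquad\text{and}\qquad\parl\hat\partial f(x)=N_x\M_i .
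\]
\item[(d)] The $(\phi,\theta)$-GEB holds around $\bar x$ relative to $S$ on the family of manifolds $\{\A(\M_i)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\nabla_{\M_i}f(x)\in\hat\partial f(x)$, then $\slope(x)\le\|\nabla_{\M_i}f(x)\|$, so (a) implies (b). Clearly (b) implies (c), and (c) implies (d) by Proposition~\ref{prop:structure}(a),(b).

Assume (d). By identifiability, there is $\eta>0$ such that \eqref{eq:cover} holds with $U=W_\epsilon(\bar x)$ for all small $\epsilon$. Take $\epsilon$ so small that the inequalities in (d) hold on $U$ and $\phi(\epsilon)\le\theta\eta$. Since $\bar x\in S$, the continuous function $\omega=\phi(\dist(\cdot,S))/\theta$ maps $U$ into $[0,\eta]$. Corollary~\ref{cor:transfer} now gives (a).
\end{proof}

If the manifolds cover $\dom f$, identifiability is automatic and $\eta=\infty$ is allowed. Corollary~\ref{cor:transfer} then applies on every $f$-open set, so global error bounds transfer as well. At the other extreme, when the family consists of one manifold through a Fr\'echet critical point, nothing is removed from it near that point.

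\begin{corollary}\label{cor:one}
Let $0\in\hat\partial f(\bar x)$, and let $\M\ni\bar x$ be a $\C^1$ manifold that is identifiable at $\bar x$ and on which $f$ is $\C^1$. Then $\A(\M)$ coincides with $\M$ near $\bar x$. For every $S\ni\bar x$, the ambient $(\phi,\theta)$-GEB is equivalent to the $(\phi,\theta)$-GEB on $\M$. If $S\subseteq\crit f$ and $f|_S$ is continuous at $\bar x$, then also $\dist(x,S)=\dist(x,S\cap\M)$ for all $x$ near $\bar x$.
\end{corollary}

\begin{proof}
Since $\slope(\bar x)=0<\eta_\M(\bar x)$, we have $\bar x\in\A(\M)$. Proposition~\ref{prop:structure}(a) and Theorem~\ref{thm:main} give the first two claims. Under the additional hypothesis, points of $S$ close to $\bar x$ are $f$-close to it and have limiting slope zero. Hence $S\cap B_{2r}(\bar x)\subseteq\M$ for some $r>0$. For $x\in B_r(\bar x)$, every other point of $S$ is farther from $x$ than $\bar x$ is.
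\end{proof}

Partial smoothness and \eqref{eq:nd} imply identifiability \cite[Lemma~3.5]{WLX}, so Corollary~\ref{cor:one} contains \cite[Thms.~4.10, 4.11]{WLX}. For tame functions, one manifold suffices at every critical point, provided that the point is allowed to lie in its closure. Below, \emph{definable} refers to a fixed o-minimal structure on the real field \cite{DM}, such as the semialgebraic sets.

\begin{theorem}\label{thm:definable}
Let $f$ be proper, closed and definable, and let $p\ge2$ be an integer. There are finitely many connected definable $\C^p$ manifolds $A_1,\dots,A_m$ with the following properties.
\begin{enumerate}
\item[(a)] At every $x\in A_j$, the function $f$ is $\C^p$-partly smooth for $\nabla_{A_j}f(x)$ relative to $A_j$, and $\nabla_{A_j}f(x)\in\ri\hat\partial f(x)$.
\item[(b)] For every $\bar x\in\crit f$ and every definable set $S\ni\bar x$, there is an index $i$ with $\bar x\in\cl_fA_i$ such that, for all gauges $\phi$ and all $\theta>0$, the ambient $(\phi,\theta)$-GEB is equivalent to the $(\phi,\theta)$-GEB on $A_i$.
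\end{enumerate}
\end{theorem}

\begin{proof}
By $\C^p$ cell decomposition \cite[Sec.~4]{DM}, $\dom f$ is a finite union of definable $\C^p$ manifolds on each of which $f$ is $\C^p$. Their active parts are definable, because the slope, the limiting slope and the modulus are given by first-order formulas. A definable set has finitely many connected components, each definable. Let $A_1,\dots,A_m$ be the components of these active parts. Proposition~\ref{prop:structure} gives (a).

For (b), let $J=\{j:\bar x\in\cl_fA_j\}$. This set is nonempty by Theorem~\ref{thm:density}. By Theorem~\ref{thm:main}, the ambient GEB is equivalent to the GEB on all $A_j$ with $j\in J$. Put $\varrho(x)=\dist(x,S)$. For $j\in J$, integers $k\ge1$ and $t>0$, define
\[
\mu_{j,k}(t):=\inf\bigl\{\|\nabla_{A_j}f(x)\|:x\in A_j\cap W_{1/k}(\bar x),\ \varrho(x)=t\bigr\}.
\]
For fixed $k$, the sets $\{t>0:\mu_{j,k}(t)=\min_{l\in J}\mu_{l,k}(t)\}$, $j\in J$, are definable and cover $(0,\infty)$. Each is a finite union of points and intervals. One of them, with index $i_k$ say, therefore contains an interval $(0,t_k)$. Choose $i$ such that $i_k=i$ for infinitely many $k$.

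Suppose that the $(\phi,\theta)$-GEB holds on $A_i\cap W_\epsilon(\bar x)$. Choose $k>1/\epsilon$ with $i_k=i$. Then
\begin{equation}\label{eq:worst}
\phi(t)/\theta\le\mu_{i,k}(t)\le\mu_{j,k}(t)\qquad(j\in J,\ 0<t<t_k).
\end{equation}
Since $\varrho(x)\to0$ as $x\to_f\bar x$, and the GEB is trivial where $\varrho=0$, the same GEB holds on every $A_j$ with $j\in J$.
\end{proof}

The gauges in (b) need not be definable. The theorem applies in particular at the critical points without identifiable manifolds found in \cite{WMF}.

\subsection{Main Result: \emph{Metric} Perspective}

Smoothness entered Theorem~\ref{thm:main} only through the description of the active parts. The equivalence itself holds without it.

\begin{theorem}\label{thm:metric}
Let $f$ be closed on a complete metric space, and let $\{\M_i\}$ be an admissible family whose union is identifiable at $\bar x\in\dom f$. For every $S\ni\bar x$, the ambient $(\phi,\theta)$-GEB is equivalent to the $(\phi,\theta)$-GEB on $\{\A(\M_i)\}$.
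\end{theorem}

\begin{proof}
Apply both directions of Corollary~\ref{cor:transfer}, with $U$, $\eta$ and $\omega$ chosen as in the proof of Theorem~\ref{thm:main}.
\end{proof}

We turn to the second question of the introduction, in which a set is prescribed and nothing may be removed from it. Following \cite{LT}, a \emph{critical sequence} of $f$ at $\bar x$ is a sequence $x_k\to_f\bar x$ with $\slope(x_k)\to0$.

\begin{definition}
A set $\M$ containing $\bar x\in\dom f$ is \emph{faithful} for $f$ at $\bar x$ if $f$ and $f_\M$ have the same critical sequences at $\bar x$.
\end{definition}

This condition involves no rates, yet it forces small slopes to be equal.

\begin{proposition}\label{prop:faithful}
If $\M$ is faithful at $\bar x$, then there are $\eta,\epsilon>0$ such that
\begin{equation}\label{eq:trunc}
\min\{\slope,\eta\}=\min\{|\nabla f_\M|,\eta\}\qquad\text{on }W_\epsilon(\bar x).
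\end{equation}
Consequently, for every $S\ni\bar x$, the ambient $(\phi,\theta)$-GEB is equivalent to the $(\phi,\theta)$-GEB on $\M$.
\end{proposition}

\begin{proof}
Every critical sequence of $f$ eventually lies in $\M$. Hence $W_{\epsilon_0}(\bar x)\cap[\slope<\eta_0]\subseteq\M$ for some $\epsilon_0,\eta_0>0$. By Lemma~\ref{lem:equal}, the two slopes agree on this set. Every critical sequence of $f_\M$ is critical for $f$. Hence there are $\epsilon\in(0,\epsilon_0]$ and $\eta\in(0,\eta_0]$ such that $x\in W_\epsilon(\bar x)$ and $|\nabla f_\M|(x)<\eta$ imply $\slope(x)<\eta_0$. On $W_\epsilon(\bar x)$, the slopes thus agree whenever either is below $\eta$, which is \eqref{eq:trunc}. The last claim follows because $\phi(\dist(x,S))\le\theta\eta$ near $\bar x$.
\end{proof}

Call $g\in\C^1(\R^n)$ \emph{flat} at $\bar x$ if $\nabla g(\bar x)=0$. Adding $g$ to $f$ changes the ambient and restricted slopes at $x$ by at most $\|\nabla g(x)\|$. Flat perturbations therefore preserve faithfulness. The next theorem shows that no weaker hypothesis with this stability guarantees the transfer.

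\begin{theorem}\label{thm:char}
Let $0\in\hat\partial f(\bar x)$ and let $\M\ni\bar x$ be a locally closed subset of $\R^n$. Assume that either
\begin{enumerate}
\item[(1)] $\M$ is a $\C^1$ manifold on which $f$ is $\C^1$, or
\item[(2)] $f$ is prox-regular at $\bar x$ for $0$.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ is faithful for $f$ at $\bar x$.
\item[(b)] For every $g$ flat at $\bar x$, every $S$ with $\bar x\in S\subseteq\crit(f+g)$, and all $\phi$ and $\theta$, the function $f+g$ satisfies the ambient $(\phi,\theta)$-GEB if and only if it satisfies the $(\phi,\theta)$-GEB on $\M$.
\end{enumerate}
In case (1), they are also equivalent to:
\begin{enumerate}
\item[(c)] $\M$ is identifiable at $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:faithful}, applied to $f+g$, shows that (a) implies (b). Suppose that (1) and (c) hold. Critical sequences of $f$ eventually lie in $\M$. By Corollary~\ref{cor:one} and \eqref{eq:equal}, the two slopes agree on $\M$ near $\bar x$. This gives (a). Appendix~\ref{app:necessity} proves that (b) implies (c) in case (1), and that (b) implies (a) in case (2).
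\end{proof}

A related sufficient condition appears in \cite{DL}, where regularity assumptions on an identifiable set are used to identify the graphs of $\partial f$ and $\partial f_\M$ locally.

\section{The KL Property}\label{sec:kl}

A \emph{desingularizer} is a gauge $\psi$ that is $\C^1$ with $\psi'>0$ on $(0,\infty)$. The \emph{KL property} at $\bar x$ with desingularizer $\psi$ holds on $\M$ if there are $\epsilon,\delta>0$ such that
\[
\psi'(f(x)-f(\bar x))\,|\nabla f_\M|(x)\ge\delta\qquad\text{for all }x\in\M\cap W_\epsilon(\bar x)\cap[f>f(\bar x)].
\]
For a family of sets we require common $\epsilon$ and $\delta$. The ambient property is the case $\M=\X$.

\begin{theorem}\label{thm:kl}
Let $\bar x\in\dom f$ and let $\psi$ be a desingularizer with $\liminf_{t\downarrow0}\psi'(t)>0$. The ambient KL property at $\bar x$ with desingularizer $\psi$ is equivalent to the same property on each of the following:
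\begin{enumerate}
\item[(a)] the family $\{\A(\M_i)\}$, for any admissible family $\{\M_i\}$ whose union is identifiable at $\bar x$;
\item[(b)] any set that is faithful at $\bar x$;
\item[(c)] one of the manifolds $A_i$ of Theorem~\ref{thm:definable}, chosen independently of $\psi$, if $f$ is definable and $\bar x\in\crit f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U=W_\epsilon(\bar x)\cap[f>f(\bar x)]$, which is $f$-open, and let $\varrho=f-f(\bar x)$. There are $c,\eta>0$ such that, for all small $\epsilon$, we have $\psi'(\varrho)\ge c$ on $U$, together with \eqref{eq:cover} in case (a) or \eqref{eq:trunc} in case (b). Decreasing $\delta$ preserves a KL inequality, so we may assume $\delta\le c\eta$. Then $\omega=\delta/\psi'(\varrho)$ is $f$-continuous on $U$, with values in $[0,\eta]$. Corollary~\ref{cor:transfer} gives (a), and \eqref{eq:trunc} gives (b).

For (c), part (a) reduces the ambient property to the manifolds $A_j$ with $j\in J$. Select $i$ as in the proof of Theorem~\ref{thm:definable}, using the present $\varrho$. This function is again definable and tends to $0$ as $x\to_f\bar x$. A KL inequality on $A_i$ gives \eqref{eq:worst} with $\delta/\psi'(t)$ in place of $\phi(t)/\theta$, and hence a KL inequality on every $A_j$ with $j\in J$.
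\end{proof}

By Theorem~\ref{thm:char}, part (b) contains \cite[Thm.~5.2(a)]{WLX}. Part (a), applied to one set, repairs the ambient-to-restricted implication of \cite[Thm.~5.12]{LT} with no regularity assumption. For instance, in the counterexample of \cite[App.~A]{WLX}, $f(u,v)=|v|$ and $\M$ is the union of the line $v=0$ and the parabola $v=u^2$. Its active part is the line. For a finite stratification, part (a) says that a KL exponent is valid for $f$ exactly when it is valid on the active part of every stratum. Sufficient conditions such as \cite[Lemma~3.2]{CPQ} thus become necessary once the strata are replaced by their active parts.

\section{Discussion and Application}\label{sec:app}

\subsection{A Degenerate Example}\label{sec:example}

Consider \eqref{eq:example} with $S=\{0\}$. Cover the plane by $\M_0=\{v=0\}$, $\M_+=\{v>0\}$ and $\M_-=\{v<0\}$. On $\M_-$ we have $\|\nabla f\|\ge2$, so $\M_0\cup\M_+$ is identifiable at the origin. On $\M_0$,
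\[
\hat\partial f(u,0)=\{2u^3+a'(u)\}\times[-2-u^2,-u^2].
\]
The interval never contains $0$ in its interior, so $\A(\M_0)=\emptyset$. The set $\M_+$ is open and equals its active part. By Theorem~\ref{thm:main}, it alone determines the GEB.

Put $w=v-u^2$. On $\M_+$ we have $\nabla f=(a'(u)-2uw,\,w)$. Hence, near the origin,
\[
\|\nabla f(u,v)\|=\Theta(|a'(u)|+|w|),\qquad\|(u,v)\|=\Theta(|u|+|w|).
\]
If $|a'(u)|=\Theta(|u|^q)$ with $q\ge1$, the gauge $t^q$ is therefore valid, and the points with $w=0$ exclude every smaller exponent. For $a(u)=u^{10}$ we get $q=9$, although $\|\nabla_{\M_0}f\|=\Theta(|u|^3)$. For $a(u)=-u^4/2$ we get $q=3$, although $f$ vanishes on $\M_0$. This verifies the claims in Section~\ref{sec:intro}. Note that $S\cap\M_+$ is empty, which is why Definition~\ref{def:geb} measures the distance to $S$ itself.

\subsection{Regularized Problems without Strict Complementarity}

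Let $f=g+h$, where $g$ is $\C^1$ and $h$ is proper, closed and convex. A weakly convex $h$ is covered by moving a quadratic term into $g$. Fix $\bar x\in\crit f$ and put $\bar u=-\nabla g(\bar x)\in\partial h(\bar x)$. Closed faithful sets can always be built from $h$ and $\bar u$ alone.

\begin{proposition}\label{prop:convex}
For every $\eta>0$, the set $\M_\eta=\{x:\dist(\bar u,\partial h(x))\le\eta\}$ is closed, identifiable and faithful for $f$ at $\bar x$.
\end{proposition}

\begin{proof}
The set is closed because $\partial h$ has closed graph. Outside it, $\dist(0,\partial f(x))>\eta-\|\nabla g(x)+\bar u\|$, so it is identifiable.

Let $H=h-\langle\bar u,\cdot\rangle$ and $x\in\M_\eta$, and let $v$ be the least-norm element of $\partial H(x)$. For $t>0$, put $x_t=\prox_{tH}(x)$ and $v_t=(x-x_t)/t\in\partial H(x_t)$. Monotonicity gives $\langle v-v_t,v_t\rangle\ge0$, so $\|v_t\|\le\|v\|\le\eta$. Thus $x_t\in\M_\eta$ and $x_t\to x$ as $t\downarrow0$. Every cluster point of $v_t$ lies in $\partial H(x)$, so $\|v_t\|\to\|v\|=|\nabla H|(x)$. Since
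\[
H(x)-H(x_t)\ge\langle v_t,x-x_t\rangle=\|v_t\|\,\|x-x_t\|,
\]
the ambient and restricted slopes of $H$ agree on $\M_\eta$. Elsewhere $|\nabla H|>\eta$. Hence $\M_\eta$ is faithful for $H$. It is then faithful for $f$, because $f-H$ is flat at $\bar x$.
\end{proof}

For $h=\lambda\|\cdot\|_1$ with $\lambda>0$, let $I$ be the support of $\bar x$ and let $E=\{j:|\bar u_j|=\lambda\}\supseteq I$. For small $\eta$, the set $\M_\eta$ coincides near $\bar x$ with the union of the manifolds
\[
\{x:\bar u_jx_j>0\text{ for }j\in J,\ x_j=0\text{ for }j\notin J\},\qquad I\subseteq J\subseteq E .
\]
By Theorem~\ref{thm:main}(c), the ambient $(\phi,\theta)$-GEB holds if and only if, for each such $J$ and all $x$ near $\bar x$ in the corresponding manifold,
\[
|\nabla_jg(x)|<\lambda\ \text{ for all }j\notin J
\quad\Longrightarrow\quad
\phi(\dist(x,S))\le\theta\,\|(\nabla g(x)-\nabla g(\bar x))_J\| .
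\]
Suppose that $\nabla g$ is Lipschitz, $S\subseteq\crit f$ and $\phi$ is linear. Up to the constant, this condition then also characterizes the proximal error bound, by \cite[Lemma~6.2]{WLX}. The result of \cite{WX} corresponds to $I=E$.

For the nuclear norm $\|\cdot\|_*$ on a space of matrices, with the Frobenius norm as $\|\cdot\|$, there is a simpler faithful set. Its identifiability is known; see \cite{FMP}.

\begin{proposition}\label{prop:nuclear}
Let $f=g+\|\cdot\|_*$ with $g$ of class $\C^1$, and let $\bar X\in\crit f$. Let $m$ be the number of singular values of $\nabla g(\bar X)$ equal to $1$. Then $\mathcal V=\{X:\rank X\le m\}$ is faithful at $\bar X$. Hence every ambient $(\phi,\theta)$-GEB around $\bar X$ is equivalent to the same GEB on $\mathcal V$.
\end{proposition}

\begin{proof}
Let $X=U\Sigma V^\top$ be a compact singular value decomposition, and let $\M$ be the manifold of matrices with the same rank as $X$. The nuclear norm is smooth on $\M$. The projection onto $N=N_X\M$ is $P_NZ=(\mathrm{Id}-UU^\top)Z(\mathrm{Id}-VV^\top)$, and by \cite{Watson},
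\[
\partial\|X\|_*=\{UV^\top+Z:Z\in N,\ \|Z\|_{\rm op}\le1\}.
\]
Every subgradient of the nuclear norm at $X$ thus has at least $\rank X$ singular values equal to $1$. Matrices near $\bar Z=-\nabla g(\bar X)$ have at most $m$ such singular values. Therefore $\bar X\in\mathcal V$, and every critical sequence of $f$ eventually lies in $\mathcal V$, so that it is also critical for $f_{\mathcal V}$.

Conversely, let $X\in\mathcal V$, so that $\M\subseteq\mathcal V$. Since $\|P_N\bar Z\|_{\rm op}\le\|\bar Z\|_{\rm op}\le1$, the set $\hat\partial f(X)$ contains
\[
\nabla g(X)+UV^\top+P_N\bar Z=\nabla_\M f(X)+P_N\bigl(\nabla g(X)-\nabla g(\bar X)\bigr).
\]
As $\|\nabla_\M f(X)\|\le|\nabla f_{\mathcal V}|(X)$, we obtain
\[
\slope(X)\le|\nabla f_{\mathcal V}|(X)+\|\nabla g(X)-\nabla g(\bar X)\|.
\]
Every critical sequence of $f_{\mathcal V}$ is therefore critical for $f$. Now apply Proposition~\ref{prop:faithful}.
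\end{proof}

The degenerate case is $m>\rank\bar X$. There $\bar Z$ has a singular pair $(p,q)$ with singular value $1$ that is orthogonal to the column and row spaces of $\bar X$. Along the ray $\bar X-tpq^\top$ in $\mathcal V$, the derivative of $f$ tends to $2$ as $t\downarrow0$. The restricted slope is thus discontinuous at $\bar X$, so the criterion of \cite[Rem.~5.3]{WLX} does not apply to $\mathcal V$.

\section{Conclusion}\label{sec:conclusion}

Error bounds and KL inequalities are determined exactly by the active parts of any countable smooth cover of an identifiable set. Nondegeneracy and partial smoothness are needed only to ensure that these parts reduce to one manifold through the reference point. For definable functions, one manifold adjacent to that point always suffices. When a set must be used in full, faithfulness is sufficient for the transfer. We have shown that it is necessary for a stable transfer when the set is a manifold or the function is prox-regular, and we make no claim of necessity beyond these two cases. Our results reduce a nonsmooth error bound to smooth estimates, but those estimates must still be proved. Carrying this out for the overparameterized models of \cite{WMF} would be a natural next step.

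\appendix
\section{Proof of Necessity in Theorem~\ref{thm:char}}\label{app:necessity}

All statements in the theorem are local. After intersecting $\M$ with a small closed ball around $\bar x$, we may assume that $\M$ is closed. In case (1), it remains a manifold near $\bar x$.

\subsection{Two Constructions}

\begin{lemma}\label{lem:bump}
Let $C\subseteq\R^n$ be a closed set containing $\bar x$. Let $x_k\to\bar x$ with $x_k\notin C$, and let $w_k\to0$. There is $g\in\C^1(\R^n)$ such that $g$ and $\nabla g$ vanish on $C$ and $\nabla g(x_k)=w_k$ along a subsequence.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\|x_k-\bar x\|$ strictly decreases. Choose $r_k\in(0,1)$ such that the balls $B_{r_k}(x_k)$ are pairwise disjoint and miss $C$. Let $\chi$ be a smooth function with compact support in $B_1(0)$ that equals $1$ near $0$, and set
\[
g(x)=\sum_k\chi\bigl((x-x_k)/r_k\bigr)\,\langle w_k,x-x_k\rangle .
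\]
The terms have disjoint supports. The $k$th term and its gradient are bounded by a fixed multiple of $\|w_k\|$. The series and the series of gradients therefore converge uniformly, and $g$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:gauge}
Let $\bar x\in S$, $Z\subseteq B_1(\bar x)$ and $r:Z\to[0,\infty]$. Suppose that $\dist(z_k,S)\to0$ for every sequence in $Z$ with $r(z_k)\to0$. Then $\phi(\dist(\cdot,S))\le r$ on $Z$ for some gauge $\phi$.
\end{lemma}

\begin{proof}
For $t>0$, let $\mu(t)=\min\{1,\inf\{r(z):z\in Z,\ \dist(z,S)\ge t\}\}$. This function is positive and nondecreasing, so $\phi(t)=\int_0^t\mu$ is a gauge. If $z\in Z$ and $t=\dist(z,S)>0$, then $t<1$ and $\phi(t)\le t\mu(t)\le r(z)$.
\end{proof}

\subsection{Case (1): (b) Implies (c)}

Suppose that $\M$ is not identifiable. By \eqref{eq:slopes}, the definition of $\partial f$ and the closedness of $\M$, there are $x_k\to_f\bar x$ outside $\M$ and $v_k\in\hat\partial f(x_k)$ with $v_k\to0$. By \eqref{eq:manifold}, $\nabla_\M f(\bar x)=0$. Using a cutoff, choose $\tilde f\in\C^1(\R^n)$ that is flat at $\bar x$ and agrees with $f$ on $\M$ near $\bar x$. Put $g_0=\frac12\|\cdot-\bar x\|^2-\tilde f$. Let $g_1$ be given by Lemma~\ref{lem:bump} with $C=\M$ and $w_k=-v_k-\nabla g_0(x_k)$.

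The function $g=g_0+g_1$ is flat at $\bar x$, and $F=f+g$ equals $\frac12\|\cdot-\bar x\|^2$ on $\M$ near $\bar x$. By \eqref{eq:flat}, for $x\in\M$ near $\bar x$,
\[
\|\nabla_\M F(x)\|=\|P_{T_x\M}(x-\bar x)\|\ge\tfrac12\|x-\bar x\|.
\]
Thus $F$ satisfies a linear error bound on $\M$ relative to $\{\bar x\}\subseteq\crit F$. However, $0\in\hat\partial F(x_k)$ along a subsequence, and $x_k\ne\bar x$. No ambient GEB relative to $\{\bar x\}$ can hold, so (b) fails.\qed

\subsection{Case (2): (b) Implies (a)}

Assume (b), and suppose that $\M$ is not faithful. A critical sequence of $f$ that eventually lies in $\M$ is critical for $f_\M$. After passing to a subsequence, we are therefore in one of two situations:
\begin{enumerate}
\item[(A)] $f$ has a critical sequence $x_k$ outside $\M$;
\item[(B)] $f_\M$ has a critical sequence $x_k$ with $\inf_k\slope(x_k)>0$.
\end{enumerate}
Choose $c\in(0,1)$ smaller than the $\epsilon$ in \eqref{eq:prox}. In situation (B), also require $c<\inf_k\slope(x_k)$. Define
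\[
\Gamma=\{(x,v):\|x-\bar x\|\le c,\ f(x)\le f(\bar x)+c,\ v\in\partial f(x),\ \|v\|\le c\}.
\]
Inequality \eqref{eq:prox} holds for each pair in $\Gamma$. Since $f$ is closed, it also holds for each limit $(x,v)$ of such pairs, which gives $v\in\hat\partial f(x)$. Thus $\Gamma$ is compact, and $\slope\le c$ on its projection $K$ to the first factor. Note that $\bar x\in K$.

The points $x_k$ avoid the closed set $\M$ in situation (A), and the closed set $K$ in situation (B). By \eqref{eq:slopes} and the definition of the limiting subdifferential, we can move them slightly, preserving this property and $x_k\to_f\bar x$, so that there are $v_k\to0$ with
\[
v_k\in\hat\partial f(x_k)\ \text{ in (A)},\qquad v_k\in\hat\partial f_\M(x_k)\ \text{ in (B)}.
\]
Lemma~\ref{lem:bump} with $C=\{\bar x\}$ gives a flat $g$ with $\nabla g(x_k)=-v_k$, after passing to a subsequence. Put $F=f+g$ and
\[
S_0=\{x:(x,-\nabla g(x))\in\Gamma\}.
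\]
This set is compact, and $\bar x\in S_0\subseteq K\cap\crit F$. The $f$-topology and the $F$-topology coincide.

Let $Z\subseteq W_c(\bar x)$ be an $f$-neighborhood of $\bar x$ on which $\|\nabla g\|\le c/2$. Suppose that $z_j\in Z$ and $|\nabla F|(z_j)\to0$. Then there are $w_j\in\partial f(z_j)$ with $w_j+\nabla g(z_j)\to0$. For large $j$ we have $(z_j,w_j)\in\Gamma$, so every cluster point of $(z_j)$ lies in $S_0$. By Lemma~\ref{lem:gauge}, $F$ satisfies an ambient GEB relative to $S_0$. By (b), it satisfies a GEB on $\M$ relative to $S_0$.

In situation (B) this is impossible, because $x_k\in\M\setminus S_0$ and $|\nabla F_\M|(x_k)=0$.

In situation (A), consider any sequence in the region of $\M$ where this GEB holds, along which $|\nabla F_\M|\to0$. Its cluster points lie in $S_0\cap\M$. By Lemma~\ref{lem:gauge}, $F$ satisfies a GEB on $\M$ relative to the compact set $S_0\cap\M$. By (b), it then satisfies an ambient GEB relative to that set. This is impossible too, because $x_k\notin\M$ and $|\nabla F|(x_k)=0$.\qed

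\end{document}
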